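\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\begin{document}

\title{A short derivation of the limiting distribution of GMM estimators under second-order identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C12, C13.\medskip

\noindent Keywords: exact identification, Generalized Method of Moments (GMM), multiple roots, rank deficiency, second-order local identification.

\begin{center}
\textbf{Abstract}
\end{center}

Kruiniger (2026, Theorem 1), building on Dovonon and Hall (2018), states the limiting distribution of $T^{1/4}(\hphi_p-\phi_{0,p})$, where $\hphi_p$ is the GMM estimator of a parameter that is locally identified only at second order. He obtains its sign by expanding the objective function to order $T^{-5/4}$ under overidentification and to order $T^{-7/4}$ under exact identification. We give a short, self-contained argument that needs neither expansion. Under overidentification, the sign follows from comparing the estimator with its mirror image. This proves the published limit under weaker rate conditions and under a weaker form of the nondegeneracy condition used in the original proof. Under exact identification, a fixed point argument shows that the objective function has exact zeros of both signs whenever the sign matters in the limit. The published limit is therefore false for an arbitrary minimizer. We prove that it holds once ties are broken by an explicit rule.

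\newpage

\section{Introduction}

When the expected Jacobian of a moment function has a zero column, the moments respond, to leading order, only to the square of the error in the corresponding parameter $\phi_p$. The size of the estimation error is then of order $T^{-1/4}$, and its sign has to be found by a separate argument.

Sargan (1983) studied this situation for instrumental variables estimators. Rotnitzky et al. (2000) studied it for maximum likelihood and obtained the sign from the odd terms in an expansion of the log-likelihood. Dovonon and Hall (2018), henceforth DH, gave the corresponding limit for GMM under the condition that a random variable $\cR_1$ has no atom at zero. Kruiniger (2026), henceforth KR, showed that $\cR_1$ vanishes when the number of moments $q$ equals the number of parameters $p$. Part (a) of his Theorem 1 gives the limit of DH for $q>p$, with a streamlined proof. Part (b) gives a limit for $q=p$ whose sign is governed by another random variable, $\cR_2$, which is extracted from an expansion involving fifth derivatives.

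We replace the expansions by two observations. First, reversing the sign of $\hphi_p-\phi_{0,p}$ cannot lower the objective function. The change is a difference of two squares, and the leading terms of its two factors multiply to give $\cR_1$. Second, when $q=p$ the sample moment equations can be solved exactly on each side of $\phi_{0,p}$.

Theorem 1 of KR cannot be proved exactly as it is worded, and our statement differs from it in two ways. In part (a) we state a nondegeneracy condition. KR uses a stronger one in his proof without listing it in the theorem, and Example 2 shows that some such condition is needed. In part (b) we specify which minimizer is meant. Example 1 shows that the claim is false otherwise.

Several ingredients are borrowed. The mean value expansion that gives the rates is that of DH. The use of a projection on a cone goes back to Chernoff (1954), see also Andrews (1999), and the use of Brouwer's theorem to solve estimating equations to Aitchison and Silvey (1958). Our comparison of mirror images is a way of isolating the odd terms of Rotnitzky et al. (2000). KR (Section 4.3) himself notes that there are two roots of opposite signs in a scalar quadratic example, which he treats as an exception to his theorem. Sentana (2024) relates first-order underidentification to multiple solutions of the population moment conditions. No result of DH or KR is used in our proofs.

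Sections 2 and 3 set out the model. Section 4 states the results, compares them with those of KR and gives the two examples. Section 5 concludes, and the proofs are in the appendix.

\section{GMM estimation and consistency}

Let $x_1,\ldots,x_T$ be observations on a strictly stationary random vector $X$. Let $g(X,\phi)$ be a $q\times1$ vector that is continuous in $\phi\in\Phi\subset\mathbb{R}^p$, where $q\geq p$, and suppose that $m(\phi)=E[g(X,\phi)]$ vanishes at the true value $\phi_0$. For a symmetric positive definite matrix $W_T$, put
\[
m_T(\phi)=T^{-1}\sum_{t=1}^Tg(x_t,\phi),\qquad Q_T(\phi)=m_T(\phi)'W_Tm_T(\phi).
\]
By a \emph{GMM estimator} $\hphi$ we mean any measurable minimizer of $Q_T$ over $\Phi$.

\begin{assumption}
(i) $\Phi$ is compact; (ii) $W_T\pto W$, which is constant and positive definite; (iii) $Q(\phi)=m(\phi)'Wm(\phi)$ is continuous and is minimized only at $\phi_0$; (iv) $\sup_\Phi|Q_T-Q|\pto0$.
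\end{assumption}

Under Assumption 1 every GMM estimator is consistent, by the usual inequality $Q(\hphi)\leq Q(\phi_0)+2\sup_\Phi|Q_T-Q|$.

The minimizer need not be unique. We write $\hphi^{+}$ and $\hphi^{-}$ for GMM estimators whose last coordinate is, respectively, the largest and the smallest among all minimizers.\footnote{These exist by the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19): if a function is measurable in the data and continuous in $\phi$, then its minimizers over a measurable nonempty compact random subset of $\mathbb{R}^p$ form another such set, which has a measurable selection. Apply this first to $Q_T$ and then to $\mp\phi_p$.}

\section{Second-order local identification}

Write $\phi=(\phi_1',\phi_p)'$ with $\phi_p$ scalar, and likewise $\phi_0=(\phi_{0,1}',\phi_{0,p})'$. As in DH and KR, let
\[
D=\frac{\partial m}{\partial\phi_1'}(\phi_0),\quad
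G=\frac{\partial^2m}{\partial\phi_p^2}(\phi_0),\quad
G_{1p}=\frac{\partial^2m}{\partial\phi_1'\partial\phi_p}(\phi_0),\quad
L=\frac{\partial^3m}{\partial\phi_p^3}(\phi_0).
\]
If $p=1$, all terms that involve $\phi_1$ are omitted.

\begin{assumption}
(i) $\phi_0$ lies in the interior of $\Phi$; (ii) $\frac{\partial m}{\partial\phi_p}(\phi_0)=0$; (iii) the $q\times p$ matrix $J=(D\ \ \frac12G)$ has rank $p$.
\end{assumption}

Thus $J$ acts as a Jacobian of full rank with respect to $\phi_1$ and $(\phi_p-\phi_{0,p})^2$.

\section{The limiting distribution of the GMM estimator}

\subsection{Main results}

Let $z_{0T}=\sqrt T\,m_T(\phi_0)$ and $z_{1T}=\sqrt T\,\frac{\partial m_T}{\partial\phi_p}(\phi_0)$.

\begin{assumption}
(i) On a ball around $\phi_0$, $m_T$ and $m$ have continuous derivatives up to order $3$ if $q>p$ and up to order $2$ if $q=p$, and those of $m_T$ converge to those of $m$ uniformly in probability; (ii) $(z_{0T},z_{1T})\dto(\cZ_0,\cZ_1)$.
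\end{assumption}

Assumptions 1--3 follow from the hypotheses of Theorem 1 of KR, with his derivatives understood, as usual, to be continuous. We do not need his conditions that $W_T-W=o_p(T^{-1/4})$ and that the sample versions of $D$ and $G$ converge at rate $T^{-1/2}$. When $q=p$ we use two derivatives instead of five.

We keep the notation of KR:
\begin{gather*}
H=-(D'WD)^{-1}D'W,\qquad M_d=I_q-W^{1/2}D(D'WD)^{-1}D'W^{1/2},\\
\sigma_G=G'W^{1/2}M_dW^{1/2}G,\qquad P_g=M_dW^{1/2}GG'W^{1/2}M_d/\sigma_G,\qquad M_{dg}=M_d-P_g.
\end{gather*}
By Assumption 2(iii), $\sigma_G>0$ and the projection $M_{dg}$ has rank $q-p$. Let
\[
\cZ=G'W^{1/2}M_dW^{1/2}\cZ_0,\qquad V=-2\cZ\mathbf 1(\cZ<0)/\sigma_G,\qquad U=H(\cZ_0+\tfrac12GV),
\]
and
\begin{align}
\cR_1={}&(\cZ_0'W^{1/2}P_gW^{1/2}\cZ_0G'-G'W^{1/2}P_gW^{1/2}\cZ_0\cZ_0')W^{1/2}M_dW^{1/2}\notag\\
&\times(\tfrac13L+G_{1p}HG)/\sigma_G+\cZ_0'W^{1/2}M_{dg}W^{1/2}(\cZ_1+G_{1p}H\cZ_0).\label{R1}
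\end{align}
We also use the two vectors
\[
e=\cZ_0+DU+\tfrac12GV,\qquad A=\cZ_1+G_{1p}U+\tfrac16LV.
\]
Each of $\cZ,V,U,e,A$ is a continuous function of $(\cZ_0,\cZ_1)$. We write $\cZ_T,V_T,U_T,e_T,A_T$ for the same functions of $(z_{0T},z_{1T})$. Finally, for a given GMM estimator, let
\[
\hat u=T^{1/2}(\hphi_1-\phi_{0,1}),\qquad \hat s=T^{1/4}(\hphi_p-\phi_{0,p}).
\]

The limit in the following lemma is due to DH.

\begin{lemma}
Under Assumptions 1--3, every GMM estimator satisfies
\[
(\hat u,\hat s^2)=(U_T,V_T)+o_p(1)\dto(U,V).
\]
\end{lemma}

\begin{theorem}
Let Assumptions 1--3 hold.\smallskip

\noindent (a) Let $q>p$. Suppose that $\Pr(\cR_1=0,\,\cZ<0)=0$, which is the case whenever $(\cZ_0,\cZ_1)$ has a density. Then every GMM estimator satisfies
\[
T^{1/4}(\hphi_p-\phi_{0,p})\dto(-1)^{B_1}\sqrt V,\qquad B_1=\mathbf 1(\cR_1\geq0).
\]

\noindent (b) Let $q=p$. Then
\begin{equation}
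T^{1/4}(\hphi_p^{\pm}-\phi_{0,p})=\pm\sqrt{V_T}+o_p(1).\label{two}
\end{equation}
Moreover, let $R_T$ be any random variables such that $(z_{0T},R_T)\dto(\cZ_0,\cR)$ with $\Pr(\cR=0,\,\cZ<0)=0$. Then the GMM estimator that equals $\hphi^-$ if $R_T\geq0$ and $\hphi^+$ if $R_T<0$ satisfies
\begin{equation}
T^{1/4}(\hphi_p-\phi_{0,p})\dto(-1)^{B}\sqrt V,\qquad B=\mathbf 1(\cR\geq0).\label{rule}
\end{equation}
\end{theorem}

\subsection{Discussion}

Part (a) contains part (a) of Theorem 1 of KR in the setting in which he proves it: the proof of his Lemma 2(a2) takes $(\cZ_0,\cZ_1)$ to be normal with a nonsingular covariance matrix. It also covers the condition $\Pr(\cR_1=0)=0$ of DH. Our proof explains formula (\ref{R1}). When $\cZ<0$,
\begin{equation}
\cR_1=e'WA,\label{factor}
\end{equation}
where $e$ comes from the part of the sample moments that is even in $\phi_p-\phi_{0,p}$ and $A$ from the part that is odd. No rate is needed for $W_T$ because the even part of $Q_T$ cancels exactly in the comparison with the mirror image.

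Part (b) of Theorem 1 of KR asserts (\ref{rule}) with a particular variable $\cR=\cR_2$ and with no rule for breaking ties. To define $\cR_2$, he takes sequences $S_{1,T}$ and $S_{2,T}$ with limits $S_1$ and $S_2$ such that
\begin{equation}
z_{0T}+D\hat u+\tfrac12G\hat s^2=(\hphi_p-\phi_{0,p})S_{1,T}+T^{-1/2}S_{2,T}+o_p(T^{-1/2}).\label{S}
\end{equation}
This equation has to be read on the event $\cZ_T<0$, since its left side does not tend to zero when $\cZ>0$. The convergence has to be joint with that of $(z_{0T},z_{1T})$ for the law of $\cR_2$ to be defined. After collecting terms, his definition is
\begin{equation}
\cR_2=A'W(\tfrac12\kappa+C+S_2)+C'WS_1,\qquad C=\tfrac12G_{1pp}UV+\tfrac1{24}FV^2,\label{R2}
\end{equation}
where $G_{1pp}=\frac{\partial^3m}{\partial\phi_1'\partial\phi_p^2}(\phi_0)$, $F=\frac{\partial^4m}{\partial\phi_p^4}(\phi_0)$, and $\kappa$ has elements $U'\frac{\partial^2m_k}{\partial\phi_1\partial\phi_1'}(\phi_0)U$.

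Thus $\cR_2$ is a continuous function of $(\cZ_0,\cZ_1,S_1,S_2)$. Let $R_T$ be the same function of $(z_{0T},z_{1T},S_{1,T},S_{2,T})$. Then $(z_{0T},R_T)\dto(\cZ_0,\cR_2)$. Under KR's condition $\Pr(\cR_2=0\,|\,\cZ<0)=0$, Theorem 1(b) therefore provides a GMM estimator with exactly the limit that he states.

This cannot be extended to all GMM estimators. By (\ref{two}), $\hphi^+$ and $\hphi^-$ lead to the limits $\sqrt V$ and $-\sqrt V$, which differ in every exactly identified model with $\Pr(\cZ<0)>0$. The step that fails in KR is his equation (27), where the sign of $\hphi_p-\phi_{0,p}$ is taken to be the one that makes a term of order $T^{-7/4}$ negative. Since $Q_T$ is exactly zero at points of both signs, that equation is a way of choosing among minimizers and does not follow from minimization.

\subsection{Examples}

In both examples $p=1$, $\Phi=[-1,1]$, $\phi_0=0$ and $W_T=I_q$. The observations on $X=(X_1,X_2)'$ are i.i.d. $N(0,I_2)$, with sample means $\bar X_1$ and $\bar X_2$. Assumptions 2, 4 and 5 of KR hold in both.\medskip

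\noindent\textbf{Example 1} (a rule for ties is needed). Let $g(X,\phi)=X_1+X_2\phi+\phi^2+\phi^4$. Then $\cZ_0$ and $\cZ_1$ are independent standard normal, $\cZ=2\cZ_0$ and $V=\max(-\cZ_0,0)$. If $\bar X_1<0$ and $|\bar X_1|+|\bar X_2|<2$, the strictly convex function $m_T$ is negative at $0$ and positive at $\pm1$. It then has one positive and one negative zero, and these are the minimizers of $Q_T$. Each satisfies
\[
z_{0T}+\hat s^2=-\hphi\,z_{1T}-T^{-1/2}\hat s^4,
\]
so (\ref{S}) holds for both with $S_1=-\cZ_1$ and $S_2=-V^2$. As $A=\cZ_1$, $C=V^2$ and $\kappa=0$, (\ref{R2}) gives $\cR_2=-\cZ_1V^2$, which is almost surely nonzero when $\cZ<0$. KR's condition is met, and his limit is $\operatorname{sign}(\cZ_1)\sqrt V$. It is positive with probability $1/4$ and negative with probability $1/4$. The limits for $\hphi^+$ and $\hphi^-$ are $\sqrt V$ and $-\sqrt V$, and neither agrees with it.\medskip

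\noindent\textbf{Example 2} (nondegeneracy is needed). Let $g(X,\phi)=(X_1+\phi^2,\ X_2+\phi^5)'$, so that $q>p$. Write $\cZ_0=(\cZ_{0,1},\cZ_{0,2})'$. Here $V=\max(-\cZ_{0,1},0)$, $\cZ_1=0$ and $L=0$. Hence $\cR_1=0$ and $(-1)^{B_1}\sqrt V=-\sqrt V$. But $Q_T(\phi)-Q_T(-\phi)=4\bar X_2\phi^5$, so every minimizer has $\bar X_2\hphi\leq0$. Together with Lemma 1, this gives the limit $-\operatorname{sign}(\cZ_{0,2})\sqrt V$, which is positive with probability $1/4$.

\section{Concluding remarks}

Under second-order identification the size of $\hphi_p-\phi_{0,p}$ is given, to leading order, by least squares on a half-space. With more moments than parameters a residual $e$ remains, and its inner product with $A$ selects the sign. With as many moments as parameters no residual remains when $V>0$, and the objective function does not select a sign. In that case a statement about the asymptotic bias of $\hphi_p$, or about its signed quantiles, must refer to a rule for choosing the root. Lemma 1 does not depend on that choice.

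\section{Appendix. Proofs}

Let $\|x\|_W^2=x'Wx$ and
\[
\phi(u,s)=\phi_0+(T^{-1/2}u',\,T^{-1/4}s)',\qquad f_T(u,s)=\sqrt T\,m_T(\phi(u,s)),
\]
so that $\hphi=\phi(\hat u,\hat s)$. Apply, row by row, the mean value theorem in $\phi_1$ and then Taylor's theorem in $\phi_p$. For $\phi(u,s)$ in the ball of Assumption 3 this gives
\begin{equation}
f_T(u,s)=z_{0T}+T^{-1/4}s\,z_{1T}+\bar J\,(u',s^2)'.\label{mv}
\end{equation}
Here each entry of $\bar J$ is the corresponding entry of $(\frac{\partial m_T}{\partial\phi_1'}\ \ \frac12\frac{\partial^2m_T}{\partial\phi_p^2})$ at a point no farther from $\phi_0$ than $\phi(u,s)$. By Assumption 3, for any $c_T=O_p(1)$,
\begin{equation}
\sup_{\|u\|+s^2\leq c_T}\big\|f_T(u,s)-z_{0T}-J(u',s^2)'\big\|=o_p(1).\label{lin}
\end{equation}
Since $\phi_0$ is interior, all the points $\phi(u,s)$ in (\ref{lin}) belong to $\Phi$ and to that ball with probability tending to one. Comparisons of $\hphi$ with such points are made on this event.\bigskip

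\noindent\textbf{Proof of Lemma 1.}

Put $\hat\theta=(\hat u',\hat s^2)'$ and $\theta_T=(U_T',V_T)'$. From $Q_T(\hphi)\leq Q_T(\phi_0)$ we get $f_T(\hat u,\hat s)=O_p(1)$. By consistency, $T^{-1/4}\hat s=o_p(1)$, and $\bar J=J+o_p(1)$ at $(\hat u,\hat s)$. So (\ref{mv}) gives $(J+o_p(1))\hat\theta=O_p(1)$. As $J$ has full column rank, $\hat\theta=O_p(1)$.

Consider $\ell_T(\theta)=\|z_{0T}+J\theta\|_W^2$ on the half-space $\{\theta=(u',v)':v\geq0\}$. For fixed $v$ it is minimized at $u=H(z_{0T}+\frac12Gv)$, where it equals $\cZ_Tv+\frac14\sigma_Gv^2$ plus a term free of $v$. Its minimizer on the half-space is therefore $\theta_T$. By (\ref{lin}) and $W_T\pto W$,
\[
\ell_T(\hat\theta)=TQ_T(\hphi)+o_p(1)\leq TQ_T\big(\phi(U_T,\sqrt{V_T})\big)+o_p(1)=\ell_T(\theta_T)+o_p(1).
\]
The derivative of the quadratic $\ell_T$ at $\theta_T$ in the feasible direction $\hat\theta-\theta_T$ is nonnegative, so
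\[
\|J(\hat\theta-\theta_T)\|_W^2\leq\ell_T(\hat\theta)-\ell_T(\theta_T)\leq o_p(1).
\]
Hence $\hat\theta=\theta_T+o_p(1)$, and $(U_T,V_T)\dto(U,V)$ by continuous mapping.\quad$\blacksquare$\bigskip

\noindent\textbf{Proof of Theorem 1.}

Proof of (a): Let $f_\pm=f_T(\hat u,\pm\hat s)$. By (\ref{lin}) and Lemma 1,
\[
f_++f_-=2e_T+o_p(1).
\]
Next expand $f_\pm$ to third order in $\phi_p$, holding $\phi_1$ at $\hphi_1$. The terms of order zero and two cancel in the difference, so
\[
T^{1/4}(f_+-f_-)=2\hat s\,\sqrt T\frac{\partial m_T}{\partial\phi_p}(\hphi_1,\phi_{0,p})+\tfrac13\hat s^3(L+o_p(1))=2\hat sA_T+o_p(1).
\]
The last step uses Lemma 1 and the mean value theorem, which gives $\sqrt T\frac{\partial m_T}{\partial\phi_p}(\hphi_1,\phi_{0,p})=z_{1T}+G_{1p}\hat u+o_p(1)$. Since $\hphi$ is a minimizer,
\begin{align}
0&\geq T^{5/4}\big[Q_T(\hphi)-Q_T(\phi(\hat u,-\hat s))\big]\notag\\
&=(f_++f_-)'W_T\,T^{1/4}(f_+-f_-)=4\hat s\,e_T'WA_T+o_p(1).\label{mirror}
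\end{align}

The sequence $(z_{0T},z_{1T},\hat s)$ is tight. Let $(\cZ_0,\cZ_1,\xi)$ be its limit in distribution along any convergent subsequence. Lemma 1 and (\ref{mirror}) give
\[
\xi^2=V\qquad\text{and}\qquad\xi\,e'WA\leq0\qquad\text{almost surely.}
\]
If $\cZ\geq0$, then $V=0$ and $\xi=0$. If $\cZ<0$, then $e'WA=\cR_1$ by (\ref{factor}), and this is almost surely nonzero. In both cases $\xi=(-1)^{B_1}\sqrt V$. All subsequential limits thus have the same law, which proves the convergence.

It remains to check the identity (\ref{factor}) and the claim about densities. Let $\Omega=W^{1/2}M_dW^{1/2}=W(I_q+DH)$ and $N=W^{1/2}M_{dg}W^{1/2}$. Then $W^{1/2}P_gW^{1/2}=\Omega GG'\Omega/\sigma_G$ and $N\cZ_0=\Omega(\cZ_0-G\cZ/\sigma_G)$. The row vector in the first line of (\ref{R1}) equals $(\cZ^2G'/\sigma_G-\cZ\cZ_0')\Omega=-\cZ\,\cZ_0'N$, and so
\[
\cR_1=\cZ_0'N\big[\cZ_1+G_{1p}H\cZ_0-(\cZ/\sigma_G)(\tfrac13L+G_{1p}HG)\big].
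\]
When $\cZ<0$ we have $-\cZ/\sigma_G=V/2$. The bracket is then $A$, and $N\cZ_0=\Omega(\cZ_0+\frac12GV)=We$. This is (\ref{factor}). Finally, $\cR_1$ is a polynomial in $(\cZ_0,\cZ_1)$ in which $\cZ_1$ enters only through $\cZ_0'N\cZ_1$, and $N$ has rank $q-p>0$. The polynomial is therefore not identically zero, and its zeros form a Lebesgue null set.\medskip

Proof of (b): Now $J$ is invertible. Fix $\eta>0$ and consider the event $V_T>\eta$. On it, the closed ball $\mathcal B$ with centre $\theta_T$ and radius $\eta$ lies in $\{v>0\}$. Hence $\theta_T$ is the unconstrained minimizer of $\ell_T$, that is, $z_{0T}+J\theta_T=0$. For $\theta=(u',v)'\in\mathcal B$ define
\[
\psi_\pm(\theta)=\theta-J^{-1}f_T(u,\pm\sqrt v)=\theta_T-J^{-1}\big[f_T(u,\pm\sqrt v)-z_{0T}-J\theta\big].
\]
By (\ref{lin}), outside an event whose probability tends to zero, both $\psi_+$ and $\psi_-$ are continuous maps of $\mathcal B$ into itself. Brouwer's theorem states that such a map has a fixed point. Thus $m_T$ has a zero in $\Phi$ with $\phi_p>\phi_{0,p}$ and another with $\phi_p<\phi_{0,p}$. Both minimize $Q_T$, so $\hphi_p^-<\phi_{0,p}<\hphi_p^+$.

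Lemma 1 gives $T^{1/4}|\hphi_p^\pm-\phi_{0,p}|=\sqrt{V_T}+o_p(1)$. Using the signs just found when $V_T>\eta$, and the triangle inequality when $V_T\leq\eta$, we obtain
\[
\big|T^{1/4}(\hphi_p^\pm-\phi_{0,p})\mp\sqrt{V_T}\big|\leq2\sqrt\eta+o_p(1).
\]
Since $\eta$ is arbitrary, (\ref{two}) follows.

By (\ref{two}), the estimator selected by $R_T$ has $\hat s=(-1)^{\mathbf 1(R_T\geq0)}\sqrt{V_T}+o_p(1)$. The map $(v,r)\mapsto(-1)^{\mathbf 1(r\geq0)}\sqrt v$ is continuous outside the set $\{v>0,\,r=0\}$, which has probability zero under the law of $(V,\cR)$. The continuous mapping theorem gives (\ref{rule}).\quad$\blacksquare$

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aitchison, J., and S.D. Silvey (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Annals of Mathematical Statistics} 29, 813--828.
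\item Aliprantis, C.D., and K.C. Border (2006). \emph{Infinite Dimensional Analysis}, 3rd edition. Springer.
\item Andrews, D.W.K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics} 25, 573--578.
\item Dovonon, P., and A.R. Hall (2018). The asymptotic properties of GMM and indirect inference under second-order identification. \emph{Journal of Econometrics} 205, 76--111.
\item Kruiniger, H. (2026). Large sample properties of GMM estimators under second-order identification. arXiv:2307.13475, version of 3 August 2026 (first posted July 2023).
\item Rotnitzky, A., D.R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.
\item Sargan, J.D. (1983). Identification and lack of identification. \emph{Econometrica} 51, 1605--1633.
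\item Sentana, E. (2024). Finite underidentification. Working paper, CEMFI, revised January 2024.
\end{list}

\end{document}
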